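# Frank-Wolfe Needs Θ(n⁴/ε²) Iterations for Symmetric-NMF under Simplicial Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric nonnegative matrix factorization with a row-stochastic factor is a model for the probabilistic clustering of $n$ points. Zhao and Gordon showed that the Frank-Wolfe (FW) algorithm finds an $\varepsilon$-approximate KKT point of this problem in $O(1/\varepsilon^2)$ iterations. For affinity matrices of spectral norm at most $n$, their analysis gives $O(n^4/\varepsilon^2)$. We prove that this bound is attained up to an absolute constant, in $n$ and $\varepsilon$ simultaneously, down to accuracies exponentially small in $n$. The lower bound holds for every number of clusters $k\ge2$, and it covers short steps, exact line search and Armijo backtracking. As a side contribution, we show that the nonconvex FW rate is already tight for a multilinear quadratic on a cube of dimension $O(\log(1/\varepsilon))$.

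## 1 INTRODUCTION

Symmetric nonnegative matrix factorization (SymNMF) clusters $n$ objects by approximating their affinity matrix $P$ with a product $WW^T$, where $W\ge0$. Requiring each row of $W$ to be a probability distribution gives simplicial SymNMF:

$$\min_W\ f(W)=\tfrac14\|P-WW^T\|_F^2\qquad\text{subject to}\quad W\in\mathbb R_+^{n\times k},\quad W\mathbf 1_k=\mathbf 1_n. \tag{1}$$

Here $P$ is nonnegative and positive semidefinite. Building on Lacoste-Julien (2016), Zhao and Gordon (2017) proved that FW reaches a gap of at most $\varepsilon$ on (1) within $O(1/\varepsilon^2)$ iterations. Their proof uses only a curvature bound. Since $f$ is a very special quartic on a very simple polytope, one may hope that the true rate is better, perhaps at the price of a larger polynomial in $n$. In this paper we show that it is not.

Previous lower bounds do not decide this question. For unconstrained problems the exponent 2 is optimal (Cartis et al., 2010; Carmon et al., 2020), but the hard functions are purpose-built and are not low-degree polynomials. Lacoste-Julien (2016) left open whether the example of Cartis et al. can be adapted to FW on a compact domain. A recent preprint (arXiv:2612.32206) proves that $\Omega(\varepsilon^{-2})$ projections are needed even for a known quadratic objective, by hiding the difficulty in an adversarially rotated feasible set. In (1) the feasible set is fixed. Lower bounds for convex FW (Jaggi, 2013; Lan, 2013; Halbey et al., 2026) are of order at most $1/\varepsilon$. Finally, finding KKT points of box-constrained quadratics is CLS-complete (Fearnley et al., 2024), but this does not determine the exponent of any algorithm.

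**Contributions.** For an absolute constant $\alpha>0$, all $k\ge2$, and all $2^{-\alpha n}\le\varepsilon/n^2\le\alpha$, we construct an instance of (1) with $\|P\|_2\le n$ on which FW takes $\Omega(n^4/\varepsilon^2)$ iterations. This matches the upper bound with no logarithmic loss. It excludes every bound of the form $2^{o(n)}\varepsilon^{-2+\eta}$ with $\eta>0$. To our knowledge, tightness of the nonconvex FW rate was not previously known for a matrix factorization problem, or for polynomials of bounded degree on a cube of logarithmic dimension.

The instance makes FW run a binary counter. Counters are a classical source of exponential convergence times in symmetric networks (Haken and Luby, 1988; Šíma and Orponen, 2001), and Kaznatcheev et al. (2020) compare the length of discrete ascents with the total weight. Registers that compute each other's successors come from local search reductions (Schäffer and Yannakakis, 1991). Long winding valleys also underlie Nesterov's Chebyshev–Rosenbrock function (Jarre, 2013). Our task is more quantitative: the counter may waste only a constant factor of the available decrease, and the FW gap must never dip below $\varepsilon$.

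## 2 PRELIMINARY

### 2.1 SymNMF UNDER SIMPLICIAL CONSTRAINT

Let $\mathcal P_n$ be the set of nonnegative positive semidefinite $n\times n$ matrices with $\|P\|_2\le n$. This is the natural scale, since $n/k\le\|WW^T\|_2\le n$ for every feasible $W$.

Let $P\in\mathcal P_n$. Feasible points satisfy $\|W\|_F^2\le n$, so
$$f(W)-\tfrac14\|P\|_F^2=\tfrac14\|WW^T\|_F^2-\tfrac12\operatorname{tr}(W^TPW)\in[-n^2/2,\ n^2/4].$$
Hence the initial suboptimality $h_0=f(W^{(0)})-\min f$ is at most $3n^2/4$.

The curvature constant $\bar C_f$ is the least $C$ such that
$$|f(W+\gamma(S-W))-f(W)-\gamma\langle\nabla f(W),S-W\rangle|\le C\gamma^2/2$$
for all feasible $W,S$ and all $\gamma\in[0,1]$. Zhao and Gordon (2017, Thm. 3) prove $\bar C_f\le2n(3n+\|P\|_2)$, which is at most $8n^2$ on $\mathcal P_n$. This is the only external result we use.

### 2.2 Frank-Wolfe ALGORITHM

The gradient of (1) is $\nabla f(W)=(WW^T-P)W$. The linear minimization oracle (LMO) returns the $0/1$ matrix $S^{(t)}$ that marks a smallest entry in each row of $\nabla f(W^{(t)})$. We assume that ties are broken by the same rule in every row, for example by lowest index. The gap and the update are
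$$g_t=\langle\nabla f(W^{(t)}),W^{(t)}-S^{(t)}\rangle,\qquad W^{(t+1)}=W^{(t)}+\gamma_t(S^{(t)}-W^{(t)}).$$
The algorithm stops when $g_t\le\varepsilon$. We write $f_t=f(W^{(t)})$ and call $L_t=\sum_{\tau<t}\gamma_\tau$ the *length* of the run.

**Definition 1.** Let $\sigma\in(0,1)$. A step $\gamma_t\in[0,1]$ is *$\sigma$-admissible* if it is chosen by exact line search or satisfies
$$f_t-f_{t+1}\ge\sigma\gamma_tg_t. \tag{2}$$

Armijo backtracking enforces (2). The *short step* $\gamma_t=\min\{g_t/C,1\}$ with $C\ge\bar C_f$, which Zhao and Gordon use, satisfies (2) with $\sigma=1/2$.

Both the short step and exact line search decrease $f$ by at least $\min\{g_t^2/(2C),g_t/2\}$. For $\varepsilon\le C$ they therefore stop after
$$T\le 2h_0C/\varepsilon^2 \tag{3}$$
iterations (Lacoste-Julien, 2016). On $\mathcal P_n$ with $C=8n^2$, this gives $T\le12n^4/\varepsilon^2$.

## 3 A MATCHING LOWER BOUND

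### 3.1 A GEOMETRIC PERSPECTIVE

For $x\in[-1,1]^n$, let $W(x)$ have columns $(\mathbf 1+x)/2,\ (\mathbf 1-x)/2,\ 0,\dots,0$. If $P=(\mathbf 1\mathbf 1^T+A)/2$, then for any $R$,
$$\psi(x):=16f(W(x))=\|A-xx^T\|_F^2=(\|x\|^2-R)^2+2x^T(RI-A)x+\text{const}. \tag{4}$$
So on this face, (1) is a quadratic on a cube plus a penalty for leaving a sphere. We will program the quadratic and use spare rows to keep $x$ near the sphere.

If every FW direction has curvature $\Omega(n^2)$, then admissible steps satisfy $\sum_t\gamma_t^2=O(1)$, and Cauchy–Schwarz gives $T=\Omega(L_T^2)$. It therefore suffices to keep the gap above $\varepsilon$ over a length $\Omega(n^2/\varepsilon)$. By (2), this is the largest possible order of length, so the gap must also be $O(\varepsilon)$ on average.

### 3.2 CONSTRUCTION

**The counter.** Fix an integer $d\ge64$, and put $J=2^d$ and $\ell=d-30$. We define a set $V$ of variables $y_u\in[0,1]$, each with a weight $\omega_u$.

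There are four *clocks* $c_0,\dots,c_3$ of weight 1. We extend the notation to all integers by $c_{i+4}=1-c_i$, and put $e_i=1-c_i$.

There are eight *registers*, indexed modulo 8. Register $i$ contains two kinds of variables.

- It has *pacers* $q_{i,r}$ for $1\le r\le d+1$, each of weight $1/d$.
- It has *cells* $j=0,\dots,\ell-1$. Cell $j$ contains one *rail* for each label $(a,b)\in\{0,1\}^2$, except that cell 0 has only the labels with $b=1$. Such a rail $u$ has value $\operatorname{val}(u)=2^j(a+b)$ and weight $\omega_u=\max\{2^{(j-\ell)/2},1/d\}$.

We define a symmetric *conflict* relation $u\sim v$ on rails. Distinct rails in the same cell of the same register conflict. In addition, the rail labelled $(a,b)$ in cell $j$ of register $i$ conflicts with the following rails $(a',b')$ of register $i+1$:

- those in cell $j$ with $a'\ne a\oplus b$;
- those in cell $j+1$ with $b'\ne ab$, if $j+1<\ell$.

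For register $i$, put
$$N_i=\sum_{\text{rails }u}\operatorname{val}(u)\,y_u,\qquad M_i=\sum_{\text{rails and pacers }u}\omega_uy_u,\qquad Q_i=\frac1d\sum_r2^rq_{i,r}.$$
The counter is the following multilinear quadratic, which is to be maximized:
$$\Phi(y)=\sum_{i=0}^7\Big[-Jc_ie_{i+1}+40(c_i-c_{i+1})N_i+(2c_{i-2}-1)M_i-e_iQ_i\Big]-J\sum_{\{u,v\}:\,u\sim v}\omega_u\omega_vy_uy_v. \tag{5}$$

The first term makes the clocks flip one at a time. The second pays for each flip by reading a register whose content is larger by one. The third opens and closes registers, and the conflicts force a newly opened register to load the successor of its neighbor. The fourth keeps the gap from vanishing while a clock approaches its endpoint.

The intended contents are sets $X_1,X_2,\dots$, where $X_p$ has one rail in each cell of register $p\bmod8$. In $X_1$, cell 0 has label $(0,1)$ and the other cells have label $(0,0)$. If $X_p$ has labels $(a_j,b_j)$, then $X_{p+1}$ has labels $(a_j\oplus b_j,\ a_{j-1}b_{j-1})$, where $a_{-1}b_{-1}:=1$. This is carry-save counting, and it has two properties.

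- **(X1)** The total value of $X_p$ is $p$ for $1\le p\le2^\ell$. Indeed, $a+b=(a\oplus b)+2ab$, and a carry out of the last cell requires total value at least $2^\ell$.
- **(X2)** There are no conflicts within $X_p\cup X_{p+1}$. Every other rail $u$ of register $p+1$ conflicts with some $v\in X_p$ with $\omega_v\ge\omega_u/2$.

The starting point $y^{(0)}$ has $c_0=c_1=c_2=1$ and $c_3=1-64/J$. The rails of $X_2,\dots,X_5$ equal 1, and all other variables equal 0.

**Definition 2.** A *perturbed run* is a finite or infinite sequence $y^{(t+1)}=y^{(t)}+\gamma_t(s^{(t)}-y^{(t)})$ from $y^{(0)}$, with $\gamma_t\in[0,\frac12]$. At each time, $s\in\{0,1\}^V$ maximizes $\langle\tilde F,\cdot\rangle$ for some vector $\tilde F$ with $|\tilde F_u-\partial_u\Phi(y)|\le\omega_u/8$ for all $u$. We put
$$\tilde g=\sum_u\tilde F_u(s_u-y_u),\qquad \hat g=\sum_u|\partial_u\Phi(y)|\,|s_u-y_u|.$$

The next lemma is the core of the paper. Its proof is in Appendix A.

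**Lemma 1.** There is an absolute constant $K\ge1$ such that the following hold for every $d\ge64$.

(a) $|V|\le40d$ and $\sum_u\omega_u\le K$. On the cube, $|\partial_u\Phi|\le KJ\omega_u$ and $|\partial_u\partial_v\Phi|\le KJ\omega_u\omega_v$.

(b) At every time $t$ of a perturbed run with $L_t\le dJ/K$, we have $\tilde g\ge1/(4d)$ and $\hat g\le K$.

**The affinity matrix.** Decreasing $\sigma$ only enlarges the class of admissible steps, so assume $\sigma\le10^{-4}$. Set
$$\kappa=\frac{\sigma}{10^5K},\qquad\nu=\kappa n,\qquad\mu=\frac{\nu^2}{1000KJ},\qquad m=\lfloor n/4\rfloor,\qquad R=\frac{5m}4.$$
Suppose that $64\le d\le\nu$. In particular, $m\ge0.24n$. Split the $n$ rows into the following blocks:

- a *counter block* of size $n_u=\lceil\nu\omega_u\rceil\le2\nu\omega_u$ for each $u\in V$;
- an *anchor*, indexed by $0$, of size $n_0=m$;
- a *slack* block of size $m$;
- a *damper* consisting of the remaining $m'$ rows.

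The counter blocks have $n'\le2\sigma n/10^5$ rows in total, so $m'\ge m$.

Define a symmetric matrix $B$ on $V\cup\{0\}$ by
$$B_{uv}=\tfrac18\partial_u\partial_v\Phi,\qquad B_{0u}=-\tfrac14\partial_u\Phi(\tfrac12\mathbf 1),\qquad B_{00}=0\qquad(u,v\in V).$$
For rows $i,j$ in blocks $u,v\in V\cup\{0\}$, let $G_{ij}=\mu B_{uv}/(n_un_v)$. All other entries of $G$ are zero. Lemma 1(a) gives $|G_{ij}|\le10^{-3}$.

Let $\Lambda=\sum_b\lambda_b\mathbf 1_b\mathbf 1_b^T/|b|$, summed over all blocks. Here $\lambda_b=2R$ for the anchor, $\lambda_b=R/2$ for the damper, and $\lambda_b=R$ otherwise. Our instance is
$$A=\Lambda+G,\qquad P=\tfrac12(\mathbf 1\mathbf 1^T+A).$$

**Lemma 2.** $P\in\mathcal P_n$ and $\operatorname{rank}P\le40d+3$.

*Proof.* All entries of $A$ are at least $-10^{-3}$, so $P$ is entrywise positive. The matrices $\mathbf 1\mathbf 1^T$, $\Lambda$ and $G$ vanish on the orthogonal complement of the block-constant vectors, which gives the rank bound. On block-constant vectors, $\Lambda$ has spectrum in $[R/2,2R]\subseteq[0.15n,0.625n]$. Since $\|G\|_2\le n/1000$, we get $0\preceq A\preceq nI$. ∎

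### 3.3 CONVERGENCE ANALYSIS

Consider a vector $x$ that equals $-1$ on the anchor, $z$ on the slack, $w$ on the damper, and $x_u=2y_u-1$ on counter block $u$. Expanding $\Phi$ at $\frac12\mathbf 1$ gives $x^TGx=\mu(\Phi(y)-\Phi(\frac12\mathbf 1))$. Thus (4) becomes
$$\psi(x)=E(x)-2\mu\Phi(y)+\text{const},\qquad E=\rho^2+Rm'w^2,\qquad\rho=\|x\|^2-R. \tag{6}$$
Call such an $x$ *regular* if $z>0$ and $\sqrt E\le\mu/(64\nu)$.

We start FW at $W(x^{(0)})$, where $y=y^{(0)}$, $w=0$, and $z>0$ is chosen so that $\rho=0$. This point is regular. The next lemma, also proved in Appendix A, describes one iteration from a regular point.

**Lemma 3.** Let $x$ be regular, let $g$ be the FW gap at $W(x)$, and put $\Gamma=16g$.

(a) The LMO returns $W(\bar x)$ for a block-constant $\bar x\in\{\pm1\}^n$ that equals $-1$ on the anchor. On the counter blocks $\bar x_u=2s_u-1$, where $s$ is as in Definition 2.

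(b) $\max\{2\mu\tilde g,\ n\sqrt E/5\}\le\Gamma\le10n\sqrt E+2\mu\hat g$.

(c) For $\gamma\in[0,1]$, put $x_\gamma=x+\gamma(\bar x-x)$ and $y_\gamma=y+\gamma(s-y)$. Then
$$\sqrt{E(x_\gamma)}\le\sqrt{E(x)}+5n\gamma, \tag{7}$$
$$2\mu(\Phi(y_\gamma)-\Phi(y))\le2\mu\hat g\gamma+\sigma n^2\gamma^2/40, \tag{8}$$
$$\psi(x_\gamma)\ge\psi(x)-\gamma\Gamma+n^2\gamma^2/20. \tag{9}$$

Sufficient decrease now prevents $E$ from building up, so the iterates stay regular.

**Lemma 4.** Run FW from $W(x^{(0)})$ with $\sigma$-admissible steps. At every time $t$ with $L_t\le dJ/K$,
$$g_t\ge\frac{\mu}{32d},\qquad\gamma_t^2\le\frac{320}{\sigma n^2}(f_t-f_{t+1}).$$

*Proof.* Suppose inductively that $x^{(0)},\dots,x^{(t)}$ are regular and that all earlier steps are at most $1/2$. By Lemma 3(a), the counter blocks have followed a perturbed run. Lemmas 1(b) and 3(b), with $\sqrt E\le n/J$, give
$$\mu/(2d)\le\Gamma\le10n\sqrt E+2\mu K\le11n^2/J.$$
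The left inequality is the first claim.

Write $\gamma=\gamma_t$. An admissible step does not increase $\psi$, so (9) gives
$$\gamma\le20\Gamma/n^2=320g_t/n^2. \tag{10}$$
In particular $\gamma\le220/J<1/4$. Regular points have $z\ge0.49$ (see the proof of Lemma 3), so $z$ stays positive.

Exact line search decreases $f$ by at least $g_t^2/(16n^2)$, which is at least $\gamma g_t/5120$ by (10). So (2) holds for every admissible step. Together with (10), this proves the second claim.

It remains to bound $E_{t+1}=E(x^{(t+1)})$. By (2), (6), (8) and (10),
$$E_{t+1}-E_t\le-\sigma\gamma\Gamma+2\mu K\gamma+\sigma n^2\gamma^2/40\le\gamma(2\mu K-\sigma\Gamma/2).$$
If $\Gamma\ge4\mu K/\sigma$, then $E_{t+1}\le E_t$. Otherwise (7), (10) and Lemma 3(b) give
$$\sqrt{E_{t+1}}\le\frac{5\Gamma}n+\frac{100\Gamma}n\le\frac{420\mu K}{\sigma n}=\frac{420\mu}{10^5\nu}\le\frac\mu{64\nu}.$$
In both cases $x^{(t+1)}$ is regular. ∎

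We can now prove the main result.

**Theorem 1.** For every $\sigma\in(0,1)$ there is an $\alpha>0$ with the following property. Let $k\ge2$ and $2^{-\alpha n}\le\varepsilon/n^2\le\alpha$. Then there are a matrix $P\in\mathcal P_n$ of rank $O(\log(n^2/\varepsilon))$ and a feasible $W^{(0)}$ such that every FW run from $W^{(0)}$ with $\sigma$-admissible steps satisfies
$$g_t>\varepsilon\qquad\text{for all }t<\alpha n^4/\varepsilon^2.$$

*Proof.* As before, assume $\sigma\le10^{-4}$. The gap guaranteed by Lemma 4 is
$$\varepsilon_d=\frac{\mu}{32d}=\frac{\kappa^2n^2}{32000\,K\,d\,2^d}.$$
Choose the largest $d$ with $\varepsilon_d>\varepsilon$. For small enough $\alpha$, we have $d\ge64$ and $d\le\log_2(n^2/\varepsilon)\le\alpha n\le\nu$, so the construction applies. Since $\varepsilon\ge\varepsilon_{d+1}\ge\varepsilon_d/4$,
$$dJ\ge\frac{\kappa^2n^2}{128000\,K\varepsilon}. \tag{11}$$

Let $T$ be the first time with $L_T>dJ/K$. By Lemma 4, $g_t>\varepsilon$ for all $t<T$. If there is no such time, we are done. Otherwise, Cauchy–Schwarz and Lemma 4 give
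$$\Big(\frac{dJ}K\Big)^2\le T\sum_{t<T}\gamma_t^2\le T\,\frac{320h_0}{\sigma n^2}\le\frac{240\,T}\sigma.$$
With (11), this yields $T\ge\alpha n^4/\varepsilon^2$ for small enough $\alpha$. Lemma 2 gives the claims about $P$. ∎

**Corollary 1.** There is an absolute $\alpha>0$ such that, for $k\ge2$ and $2^{-\alpha n}\le\varepsilon/n^2\le\alpha$, the worst-case number of FW iterations on $\mathcal P_n$ is $\Theta(n^4/\varepsilon^2)$. This holds for exact line search and for the short step with $C=8n^2$. No bound of the form $2^{o(n)}\varepsilon^{-2+\eta}$ with $\eta>0$ is valid, even for $k=2$.

*Proof.* Combine (3) with Theorem 1 for $\sigma=1/2$. For the last claim, take $\varepsilon=n^22^{-\alpha n}$. ∎

**Remark.** The running time in Corollary 1 of Zhao and Gordon (2017) rests on an iteration count of $O(n^2/\varepsilon^2)$, which treats $h_0$ and $\|P\|_2$ as constants. That count does not extend to $\mathcal P_n$, although $\bar C_f=O(n^2)$ still holds there. For any fixed $\varepsilon$, the worst case is $\Theta(n^4)$.

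## 4 A SLOW CASE OF Frank-Wolfe ON A MULTILINEAR QUADRATIC

The counter is also a hard instance by itself.

**Theorem 2.** For every sufficiently small $\varepsilon$, there is a multilinear quadratic $\varphi$ on a cube of dimension $O(\log(1/\varepsilon))$, with range $O(1)$ and $\bar C_\varphi=\Theta(1)$, and a starting point with the following properties.

(a) FW with the short step and any $C\ge\bar C_\varphi$ takes $\Theta(C/\varepsilon^2)$ iterations to reach gap $\varepsilon$.

(b) FW with $\gamma_t=1/(t+2)$ takes $\exp(\Theta(1/\varepsilon))$ iterations to reach gap $\varepsilon$.

*Proof.* Take the largest $d$ with $1/(4dJ)>\varepsilon$, so that $dJ=\Theta(1/\varepsilon)$. Let $\varphi=-\Phi/J$ and start at $y^{(0)}$. By Lemma 1(a), the range of $\varphi$ is at most $K^2$ and $\bar C_\varphi\le K^3$. Since $\partial_{c_0}\partial_{c_1}\Phi=2J$, we also have $\bar C_\varphi\ge4$.

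As long as all steps are at most $1/2$ and $L_t\le dJ/K$, Lemma 1(b) gives $\varepsilon<g_t\le K/J$. The next step is then at most $1/2$ under either rule. So FW can stop at time $T$ only if $L_T>dJ/K$.

In case (a), each step decreases $\varphi$ by at least $C\gamma_t^2/2$. Hence $L_T^2\le T\sum_{t<T}\gamma_t^2\le2K^2T/C$, and (3) gives the matching upper bound.

In case (b), the lower bound follows from $L_T\le\ln(T+1)$. The upper bound follows from $\sum_t\gamma_tg_t\le K^2+\frac12\bar C_\varphi\sum_t\gamma_t^2=O(1)$. ∎

The iteration in (b) is fictitious play, with prior $y^{(0)}$, in a common-interest game with two actions per player. Its running time is doubly exponential in the number of players. Anagnostides et al. (2026) proved such a bound, with a better exponent, for a game whose payoff table encodes a snake in the hypercube. Theorem 2 shows that pairwise interactions suffice.

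## 5 CONCLUSION

The $O(n^4/\varepsilon^2)$ guarantee for FW on simplicial SymNMF over $\mathcal P_n$ can be improved by at most a constant factor throughout an exponentially wide range of accuracies. Exact line search and backtracking do not change this.

The result is a worst-case statement, and its constants are far from practical. It uses a chosen starting point, and the diagonal blocks of $P$ have entries of size up to $O(\log(n^2/\varepsilon))$. We have not proved the same bound for random starts, for Gaussian kernel matrices, or for away-step variants.

## A MISSING PROOFS

### A.1 PROOF OF LEMMA 1

Write $F(\cdot)$ for a partial derivative of $\Phi$, so that $F(c_{i+4})=-F(c_i)$. Put $D_i=N_i-N_{i-1}+N_{i+3}-N_{i+4}$. For a clock, a pacer, and a rail $u$ of register $i$, differentiating (5) gives
$$F(c_i)=2J(c_{i+1}-e_{i-1})+40D_i+Q_i-Q_{i+4}+2(M_{i+2}-M_{i+6}), \tag{12}$$
$$F(q_{i,r})=(2c_{i-2}-1-2^re_i)/d, \tag{13}$$
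$$F(u)=40\operatorname{val}(u)(c_i-c_{i+1})+(2c_{i-2}-1)\omega_u-J\omega_u\sum_{v\sim u}\omega_vy_v. \tag{14}$$

The rails of a register have total weight at most $4(1+\sum_{j\ge1}2^{-j/2})<14$. Its pacers have total weight at most 2. So the last term of (12) lies in $[-32,32]$.

Put $\theta=2^{17}/J$. A rail $u$ in cell $j$ has $2^j\le2^\ell\omega_u^2$ and $\omega_u\le1$. Hence
$$40\operatorname{val}(u)\le2^{-23}J\omega_u^2,\qquad40\operatorname{val}(u)\,\theta\le\omega_u/64. \tag{15}$$
In particular $0\le40N_i\le J/4$. Changing every rail by at most $\theta$ changes $40N_i$ by at most $1/4$. Also $0\le Q_i\le4J/d$.

Part (a) follows from these bounds, (12)–(14), and $|V|\le4+8(4\ell+d+1)$. We turn to part (b).

Say that a variable is *pushed up* if its derivative exceeds one eighth of its weight, and *pushed down* if its derivative is below the negative of that amount. In a perturbed run, a step multiplies the distance from a pushed variable to the corresponding endpoint by exactly $1-\gamma_t$. For any variable, the distance to either endpoint after the step is at least $1-\gamma_t$ times its previous value.

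**Epochs.** We divide time into epochs $[t_p,t_{p+1})$ for $4\le p\le2^\ell-2$, with $t_4=0$. We show that the following conditions hold at time $t_p$.

- **(H1)** $32<Je_{p-1}\le64$, and $c_p,c_{p+1},c_{p+2}\le1/(8J)$.
- **(H2)** The rails of $X_{p-2},\dots,X_{p+1}$ are at least $1-\theta$. Those of $X_{p-3}$ are at most $\theta$. All other rails are at most $\theta^2$.
- **(H3)** The pacers of registers $p,\dots,p+4$ are at most $\theta^2$. Those of register $p+5$ are at most $\theta$.

They hold for $p=4$ by the choice of $y^{(0)}$. Assume that they hold at $t_p$.

Let $t'_p$ be the first later time with $Je_{p-1}\le1/8$. Let $t_{p+1}$ be the first time from $t'_p$ on with $Je_p\le64$. Call $[t_p,t'_p)$ the *switch* and $[t'_p,t_{p+1})$ the *rest*. If one of these times does not occur, the current interval lasts to the end of the run.

We claim that the following hold at every time of the epoch.

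- **(P1)** $c_{p+1}$, $c_{p+2}$ and $c_{p+3}=e_{p-1}$ are pushed down.
- **(P2)** The rails of $X_{p-1},X_p,X_{p+1}$ are pushed up. All rails outside $X_{p-2}\cup\dots\cup X_{p+2}$ are pushed down.
- **(P3)** The pacers of registers $p+1,\dots,p+5$ are pushed down.
- **(P4)** $c_p$ is pushed up whenever $Je_{p-1}\le1$.
- **(P5)** During the rest, the rails of $X_{p+2}$ are pushed up. The rails of $X_{p-2}$ and the pacers of register $p+6$ are then pushed down.

**The current state.** Suppose that the claim holds at all times of the epoch before $t$. Then the variables in (P1)–(P3) are no farther from their endpoints than they were at $t_p$. In particular,
$$c_{p+1},c_{p+2}\le1/(8J),\qquad c_{p+3}\le64/J\le\theta.$$

While $t\le t'_p$, we have $Je_{p-1}>1/16$, because steps are at most $1/2$. By (P1), the product of the factors $1-\gamma$ since $t_p$ is therefore at least $2^{-10}$. It follows that
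$$e_p\ge2^{-11}\quad\text{and}\quad y_u\ge2^{-11}\ \ (u\in X_{p-2})\qquad\text{for }t\le t'_p. \tag{16}$$

When $Je_{p-1}$ first becomes at most 1, it still exceeds $1/2$. From then on, $e_p$ and $e_{p-1}$ contract by the same factors, by (P4). Thus
$$e_p\le1/4\qquad\text{during the rest.} \tag{17}$$
Finally, $Je_p>64$ at time $t$, by (16) and the definition of $t_{p+1}$.

We now verify the claim at time $t$.

**Pacers.** For $i=p+1,p+2,p+3$ we have $e_i\ge1-\theta$. For $i=p+4,p+5$ we have $c_{i-2}\le\theta$. For $i=p+6$, during the rest, $c_{i-2}=e_p\le1/4$. In each case (13) is at most $-1/(2d)$, as required.

**Clocks.** For $i=p+1,\dots,p+4$ we have $Q_i\le4J\theta^2\le1$.

By (X1) and (15), $|40N_i-40i|\le1/4$ for $i=p-1,p,p+1$. Likewise $40N_i\le1/4$ for $i=p+3,p+4,p+5$, and $40N_{p-2}\le40(p-2)+1/4$. Together with $N_{p+2}\ge0$, these give
$$40D_{p-1}\ge39,\qquad40D_p,\ 40D_{p+1}\in[39,41].$$
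Substituting into (12), and using $e_{p-2}=c_{p+2}$, we obtain
$$F(c_{p-1})\ge4+Q_{p-1},\qquad F(c_p)\ge4+Q_p\ \text{ if }Je_{p-1}\le1. \tag{18}$$
We also obtain
$$F(c_{p+1})\le\tfrac14-128+41+1+32<-1,\qquad F(c_{p+2})\le2J(2\theta-1)+J/2+33<-1.$$
This proves (P1) and (P4).

**Intended rails.** Let $u\in X_i$ with $p-2\le i\le p+2$. Conflicts join only equal or adjacent registers, so by (X2) there are none within $X_{p-3}\cup\dots\cup X_{p+2}$. Every rail conflicting with $u$ is therefore at most $\theta^2$. The last term of (14) then has magnitude at most $42J\theta^2\omega_u\le\omega_u/64$.

For $i=p-1,p,p+1$ we have $c_i-c_{i+1}\ge-\theta$ and $c_{i-2}\ge1-\theta$. By (15), $F(u)\ge\omega_u/2$.

For $i=p\pm2$ we have $|c_i-c_{i+1}|\le\theta$, and hence
$$|F(u)\mp(2c_p-1)\omega_u|\le\omega_u/32. \tag{19}$$
With (17), this gives the statements about rails in (P5).

**Other rails.** Let $u$ lie in register $i$ and outside $X_{p-2}\cup\dots\cup X_{p+2}$.

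Suppose first that $i\in\{p+3,p+4,p+5\}$, or that $i=p-2$ and $t$ is in the rest. Then $c_i-c_{i+1}\le\theta$ and $c_{i-2}\le1/4$, so $F(u)\le-\omega_u/4$.

In every remaining case, $u$ conflicts with a rail $v$ that has $\omega_v\ge\omega_u/2$ and $y_v\ge2^{-11}$:

- for $i=p-1,p,p+1$, take the rail of $X_i$ in the same cell;
- for $i=p-2$ during the switch, do the same and use (16);
- for $i=p+2$, take the rail of $X_{p+1}$ given by (X2).

Since $J\omega_u\ge J/d\ge2^{14}$, we get
$$F(u)\le2^{-23}J\omega_u^2+\omega_u-2^{-12}J\omega_u^2\le-\omega_u.$$
This completes the induction on $t$ and proves (P1)–(P5).

**Bound on the length.** Suppose that the epoch ends. By (P4) and (16),
$$\prod_{t'_p\le t<t_{p+1}}(1-\gamma_t)=\frac{e_p(t_{p+1})}{e_p(t'_p)}\le\frac{64/J}{2^{-11}}=\theta.$$
So every variable that is pushed throughout the rest has the distance to its endpoint multiplied by at most $\theta$. With (P2), (P3) and (P5), this gives (H2) and (H3) for $p+1$. Condition (H1) follows from (P1), the definitions of $t'_p$ and $t_{p+1}$, and $\gamma_t\le1/2$.

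Since $1-\gamma\ge4^{-\gamma}$ on $[0,\frac12]$, a completed epoch has length at least $(d-17)/2\ge d/4$. There are $2^\ell-5\ge2^{\ell-1}$ epochs. Hence every time with $L_t<2^{-33}dJ$ lies in one of them. Fix such a time, say in epoch $p$.

**Lower bound on $\tilde g$.** Put $i=p-1$ during the switch and $i=p$ during the rest. Then $1/(8J)<e_i\le1/4$ and $c_{i-2}\ge1-\theta$. Moreover $\tilde F(c_i)>Q_i$ by (18).

Choose $r\in\{1,\dots,d+1\}$ with $1/4<2^re_i\le1/2$. The clock $c_i$ contributes at least $e_iQ_i\ge q_{i,r}/(4d)$ to $\tilde g$. By (13), $F(q_{i,r})\ge3/(8d)$, so this pacer contributes at least $(1-q_{i,r})/(4d)$. All other terms of $\tilde g$ are nonnegative. Hence $\tilde g\ge1/(4d)$.

**Upper bound on $\hat g$.** We show that each variable contributes $O(\omega_u)$, with an absolute constant.

The variables in (P1)–(P3) have $|s_u-y_u|\le\theta$ and $|F(u)|=O(J\omega_u)$. The rails of $X_{p\pm2}$ have $|F(u)|\le2\omega_u$ by (19). The pacers of registers $i=p-2,p-1$ have $|F|=O(1/d)$, because $e_i\le\theta$.

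Next consider $q_{p,r}$. If $2^re_p\le2^{12}$, its derivative is $O(1/d)$. Otherwise $2^re_p>2$ has held since $t_p$: this follows from (16) during the switch, and from the monotonicity of $e_p$ during the rest. The pacer has then been pushed down throughout, so $q_{p,r}\le\theta^2$ and it again contributes $O(1/d)$. The same dichotomy shows that
$$e_pQ_p\le\frac1d\sum_r(2^{12}+2^r\theta^2)=O(1).$$

Only $c_p$ remains, and (12) gives $F(c_p)=Q_p+O(1)$. During the rest, $c_p$ is pushed up and contributes $e_pQ_p+O(1)=O(1)$. During the switch, (16) gives $Q_p=O(1)$.

Summing over all variables yields $\hat g=O(1)$. Part (b) follows for a large enough absolute constant $K$. ∎

### A.2 PROOF OF LEMMA 3

Regularity gives $\sqrt E\le n/J\le2^{-64}n$, so $|\rho|\le2^{-64}n$ and $|w|\le2^{-61}$. The identity
$$mz^2=m/4+\rho-m'w^2-\sum_{u\in V}n_ux_u^2$$
then shows that $z\in[0.49,0.51]$.

**(a)** Columns $3,\dots,k$ of $\nabla f(W(x))$ vanish. The first two entries of row $i$ sum to
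$$((WW^T-P)\mathbf 1)_i=\tfrac12\big(x_i\,\mathbf 1^Tx-(A\mathbf 1)_i\big).$$
We have $|\mathbf 1^Tx|\le m(1-z)+m'|w|+n'\le0.13n$, while $(A\mathbf 1)_i\ge R/2-n/1000\ge0.149n$. The sum is therefore negative, and the LMO selects column 1 or column 2.

Thus the LMO returns $W(\bar x)$, where $\bar x\in\{\pm1\}^n$ minimizes $\langle\nabla\psi(x),\cdot\rangle$. Rows in one block have equal gradients, so $\bar x$ is block-constant. On the anchor, $\partial\psi/\partial x_i=4(R-\rho-(Gx)_i)>0$, so $\bar x_i=-1$.

Differentiating (6) gives
$$\frac{\partial\psi}{\partial y_u}=-2\mu\tilde F_u,\qquad\text{where}\quad\tilde F_u:=\partial_u\Phi(y)-\frac{4\rho n_ux_u}\mu.$$
Since $|\rho|\le\mu/(64\nu)$ and $n_u\le2\nu\omega_u$, the perturbation is at most $\omega_u/8$.

**(b)** The quantity $\Gamma=\langle\nabla\psi(x),x-\bar x\rangle$ is a sum of nonnegative contributions from the blocks. The counter blocks contribute $2\mu\tilde g$.

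We have $\partial\psi/\partial z=4\rho mz$, so the slack contributes at least $4(0.49)^2m|\rho|\ge n|\rho|/5$.

We also have $\partial\psi/\partial w=2m'w(R+2\rho)$. The damper value $\bar w$ of $\bar x$ therefore satisfies $|\bar w-w|\ge1$. So the damper contributes at least $Rm'|w|\ge(n/5)\sqrt{Rm'}\,|w|$. Adding the last two contributions gives $\Gamma\ge n\sqrt E/5$.

Along $x_\gamma$, the two entries of the vector $(\rho,\sqrt{Rm'}\,w)$ change at rates at most $4n$ and $2n$. This vector has norm $\sqrt E$. That proves (7), and it shows $|dE/d\gamma|\le10n\sqrt E$. The upper bound on $\Gamma$ now follows from (6).

**(c)** Put $\delta=\bar x-x$. This vector vanishes on the anchor, and $G$ vanishes on the slack and the damper. Hence
$$|2\delta^TG\delta|\le2\cdot10^{-3}(2n')^2\le\sigma n^2/40.$$
The second-order term of $2\mu\Phi(y_\gamma)$ is $2\gamma^2\delta^TG\delta$, which proves (8).

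For (9), we bound how much each term of (6) exceeds its linearization at $\gamma=0$. From $\rho(x_\gamma)^2\ge\rho^2+2\rho\,(\rho(x_\gamma)-\rho)$, the excess for $\rho^2$ is at least $2\rho\|\delta\|^2\gamma^2\ge-8n|\rho|\gamma^2$. For the damper term it is $Rm'(\bar w-w)^2\gamma^2\ge0.072\,n^2\gamma^2$. For $-2\mu\Phi$ it is at least $-\sigma n^2\gamma^2/40$. These three bounds sum to at least $n^2\gamma^2/20$. ∎
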